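\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{result}{Result}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\def\C{\mathbb C}
\def\R{\mathbb R}
\def\P{\mathbf P}
\def\E{\mathbf E}
\def\En{\mathcal E}
\def\one{\mathbf 1}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\PW}{PW}

\title[Crowding in arbitrary Borel sets]{Crowding of finite $\beta$-ensembles in arbitrary Borel sets, up to a factor $e^{O(n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{$\beta$-ensemble, large deviations, randomized rounding, permanent, Fekete points.}

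\begin{document}

\begin{abstract}
Let $n$ points in the plane form a $\beta$-ensemble whose reference measure is finite and has no atoms. The usual ensembles on $\R$ and $\C$ are examples. For an arbitrary finite Borel partition, we determine the probability that each cell holds a prescribed number of points, up to a factor $e^{C(1+\beta)n}$ with $C$ absolute. The exponent is found by minimizing an explicit convex functional, in which the logarithmic energy is replaced by a quantized energy built from the masses of discs.

We evaluate the minimum in two situations. For Gaussian ensembles and a family of sets with countable boundary, the logarithm of the probability that all points fall in the set contains a term $n^{1+\alpha}$, $0<\alpha<1$, with a Hurwitz zeta coefficient. For Ahlfors regular measures without external field, and for Fekete points of uniformly perfect sets, we obtain expansions up to $O(n)$ in terms of the critical values of the Green function. In particular, the $n$-th discriminant of a continuum of capacity one is at most $(Cn)^n$, which removes the logarithm from Pommerenke's bound.
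\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Large deviations at finite $n$}
For $n$ independent points, the probability of seeing prescribed counts in the cells of a partition is an exponential of a relative entropy, up to an explicit factor. The estimate holds at every $n$ and for cells of any shape. The theorems of Cram\'er and Sanov can be obtained from it.

For points with logarithmic repulsion, the counterpart of Sanov's theorem is the large deviation principle (LDP) of speed $n^2$ due to Ben Arous and Guionnet \cite{BG} and Ben Arous and Zeitouni \cite{BZ}. It holds in the weak topology, in which the number of points in a set $U$ is discontinuous. Adhikari and Majumder \cite{AM} studied this number, called the crowding of $U$, and viewed its large deviations as a Cram\'er problem for dependent variables. On the line they obtain an LDP when $\partial U$ is polar. In the plane they assume that $\partial U$ is rectifiable, and their upper bound needs a further condition on the event. The error in the exponent is $o(n^2)$.

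We prove matching upper and lower bounds at every $n$, with no condition on the sets. The error in the exponent is bounded by a constant per point.

\subsection{The finite $\beta$-ensembles}
Fix $\beta>0$ and $n\ge2$. The $\beta$-ensemble with reference measure $\tau$ is the law
\[
\P(dz_1,\dots,dz_n)=\frac1{Z_{n,\beta}(\tau)}\prod_{i<j}|z_i-z_j|^\beta\prod_{i=1}^nd\tau(z_i).
\]
We write $X=\sum_i\delta_{z_i}$, so that $X(U)$ is the crowding of $U$.

\begin{assumption}\label{ass}
$\tau$ is a finite nonzero Borel measure on $\C$ without atoms, and $Z_{n,\beta}(\tau)<\infty$. It may depend on $n$.
\end{assumption}

The ensembles of \cite{AM} correspond to $\tau=e^{-nV}m$, where $m$ is Lebesgue measure on $\mathbb F=\R$ or $\C$. We denote area by $m_2$ and open discs by $B(y,s)$. Potentials and energies are
\[
p_\mu(z)=\int\log\frac1{|z-x|}\,d\mu(x),\qquad \En(\mu,\nu)=\int p_\mu\,d\nu,\qquad \En(\mu)=\En(\mu,\mu).
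\]
The classical rate function is $I_\beta(\mu)=\frac\beta2\En(\mu)+\int V d\mu-c_\beta$, where $c_\beta$ makes the minimum zero. For a probability measure $\mu$, let $\Ent(\mu|\tau)=\int\log\frac{d\mu}{d\tau}d\mu$ if $\mu\ll\tau$, and $+\infty$ otherwise. Let $M_n$ be the set of compactly supported positive measures on $\C$ of mass $n$.

\begin{definition}[Quantized energy]
Let $\phi$ be the function on $[0,\infty)$ that equals $q(q-1)$ at the integers and is affine between consecutive integers. For $\rho\in M_n$ put
\begin{equation}\label{W}
W(\rho)=\int_0^\infty\Big[\frac1{\pi s^2}\int_\C\phi\big(\rho(B(y,s))\big)\,dm_2(y)-n(n-1)\one_{\{s>\sqrt e\}}\Big]\frac{ds}s,
\end{equation}
and
\[
F(\rho)=\tfrac\beta2W(\rho)+n\Ent(\rho/n\,|\,\tau).
\]
\end{definition}

The bracket is nonnegative for $s\le\sqrt e$ and is $O(1/s)$ at infinity. Thus $W$ and $F$ take values in $(-\infty,\infty]$. Both are convex, because $\phi$ is. Given a Borel partition $U_1,\dots,U_l$ of $\C$, define
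\[
\Phi(x)=\inf\{F(\rho):\rho\in M_n,\ \rho(U_j)=x_j\text{ for all }j\}.
\]

\begin{theorem}\label{main}
There is an absolute constant $C_0$ with the following property. Let $\tau$ satisfy Assumption \ref{ass}, let $U_1,\dots,U_l$ be any Borel partition of $\C$, and let $k_1,\dots,k_l$ be nonnegative integers with sum $n$. Then
\[
e^{-\Phi(k)-C_0(1+\beta)n}\le Z_{n,\beta}(\tau)\,\P\big(X(U_j)=k_j\text{ for all }j\big)\le e^{-\Phi(k)}.
\]
Consequently, whenever the probability is positive,
\[
\Big|\log\P\big(X(U_j)=k_j\text{ for all }j\big)+\Phi(k)-\inf_{M_n}F\Big|\le C_0(1+\beta)n.
\]
\end{theorem}

It follows that the Cram\'er--Chernoff bound is always sharp to this accuracy.

\begin{corollary}\label{cramer}
In the setting of Theorem \ref{main},
\[
\P\big(X(U_j)=k_j\text{ for all }j\big)\ge e^{-C_0(1+\beta)n}\inf_{t\in\R^l}\E\,e^{\sum_jt_j(X(U_j)-k_j)}.
\]
\end{corollary}

\begin{remark}
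Take $\tau=e^{-nV}m$ with $V$ continuous.
\begin{enumerate}
\item For a fixed compactly supported $\mu$ with $\Ent(\mu|m)<\infty$, we have $n^{-2}F(n\mu)\to I_\beta(\mu)+c_\beta$. So $F$ is a version of the classical rate at finite $n$. Summing over $k$ gives matching bounds for every event $\{X(U)/n\in A\}$, on the line and in the plane.
\item An error of order $n$ cannot be avoided in this generality. Cut $\mathbb F$ into small cubes, and each cube into $n$ parts of equal expected count. Let $U_j$ be the union of the $j$-th parts. For $k=(1,\dots,1)$ the infimum in Corollary \ref{cramer} is $1$, while the probability tends to $n!/n^n$ as the cubes shrink.
\end{enumerate}
\end{remark}

We evaluate the variational problem in two situations where all points lie in one set. The first satisfies the hypotheses of \cite{AM}, since countable sets are polar. Fix $0<\alpha<1$ and put
\begin{equation}\label{U}
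a_j=j^{1/\alpha},\qquad J_j=[1/j,\,1/j+e^{-a_j}],\qquad U=\bigcup_{j\ge j_0}J_j,
\end{equation}
where $j_0\ge2$ is such that $e^{-a_j}\le 1/(2j^2)$ for $j\ge j_0$.

\begin{theorem}\label{zeta}
Consider the Gaussian ensemble: $\mathbb F=\R$ and $V(x)=\beta x^2/4$. Let $U$ be as in \eqref{U}, and let $\omega$ minimize $I_\beta$ among probability measures on $\overline U$. Then $w=\En(\omega)+\frac14\int x^2d\omega-p_\omega(0)$ is positive, and
\[
\log\P(X(U)=n)=-n^2I_\beta(\omega)+\frac{\beta\,\zeta(\alpha,1/\beta)}{1+\alpha}\,(wn)^{1+\alpha}+o(n^{1+\alpha}),
\]
where $\zeta(\cdot,\cdot)$ is the Hurwitz zeta function.
\end{theorem}

The coefficient is negative for $\beta=2$ and positive for large $\beta$. Hence, even for the GUE and a fixed set with countable boundary, the classical rate can be wrong by any power of $n$ between $1$ and $2$. The terms of the zeta series come from the corners of $\phi$.

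For the second situation, call a compact set $E$ with more than one point \emph{uniformly perfect} with constant $\kappa>0$ if
\[
\capa(E\cap\overline B(z,s))\ge\kappa s\qquad(z\in E,\ 0<s\le\diam E).
\]
Let $G$ be the Green function of the unbounded component of $\C\setminus E$, with pole at infinity. Define the discriminant and the truncated Parreau--Widom sum by
\[
\Delta_n(E)=\max_{z_i\in E}\prod_{i\ne j}|z_i-z_j|,\qquad \PW(t)=\sum_{c}(G(c)-t)_+.
\]
Here $c$ runs over the critical points of $G$ in that component, with multiplicity.

\begin{theorem}\label{green}
\begin{enumerate}
\item[(i)] If $E$ is uniformly perfect, then
\[
\log\Delta_n(E)=n(n-1)\log\capa E+n\log n+n\PW(1/n)+O(n),
\]
with an implied constant depending only on $\kappa$. In particular, there is an absolute $C$ such that $\Delta_n(E)\le(Cn)^n$ for every continuum of capacity one and all $n\ge2$.
\item[(ii)] Let $\tau$ be a fixed measure with compact support $E$ that is Ahlfors $d$-regular, $0<d\le2$. That is, $\tau(B(z,s))\asymp s^d$ for $z\in E$ and $0<s\le1$. Then
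\[
\log Z_{n,\beta}(\tau)=\tfrac\beta2n^2\log\capa E+n\log n+\big(\tfrac\beta2-d\big)\,n\big(\log n+\PW(1/n)\big)+O(n).
\]
\end{enumerate}
\end{theorem}

The main step is the following rounding result. The \emph{intensity} of a random configuration $X$ is the measure $\E X$.

\begin{proposition}\label{round}
Let $\rho\in M_n$ have no atoms, and let $U_1,\dots,U_l$ be a Borel partition for which each $k_j=\rho(U_j)$ is an integer. There is a symmetric law $\Pi$ on $\C^n$ with intensity $\rho$ such that, with $C$ absolute,
\begin{enumerate}
\item[(a)] $X(U_j)=k_j$ for all $j$, almost surely;
\item[(b)] $\Ent(\Pi\,|\,(\rho/n)^{\otimes n})\le Cn$;
\item[(c)] $\E_\Pi\sum_{i\ne j}\log\frac1{|z_i-z_j|}\le W(\rho)+Cn$.
\end{enumerate}
\end{proposition}

Every law with intensity $\rho$ has mean energy at least $W(\rho)$ (Lemma \ref{discs}). So the integral \eqref{W} also gives, within $Cn$, the value of the multi-marginal transport problem with logarithmic cost, for every compactly supported marginal without atoms.

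\subsection{Related work and motivation}
The $n^2$ term of hole probabilities was found by Adhikari and Reddy \cite{AR} and Charlier \cite{Ch2} under geometric conditions on the hole. For singular reference measures at this order, see Berman \cite{Be}. The finer expansions that we know of use symmetry or regularity. Forrester \cite{Fo} and Charlier \cite{Ch1} treat discs and annuli at $\beta=2$. Lebl\'e and Serfaty \cite{LS} and Armstrong and Serfaty \cite{AS} treat regular equilibrium densities. Johansson and Viklund \cite{JV} treat Jordan domains with Weil--Petersson or piecewise analytic boundary at $\beta=2$. These works reach the coefficient of $n$ or go further, which we do not. We know of no earlier geometric estimate with error $O(n)$ for general sets and measures.

For continua of capacity one, Pommerenke \cite{Po} proved $\Delta_n\le(\frac4e\log n+4)^nn^n$. Whether the logarithm can be removed is the second question of Problem 7.1 in \cite{HL}. Theorem \ref{green}(i) answers it.

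Several of our tools come from elsewhere. The decomposition of a kernel into balls is due to Fefferman and de la Llave \cite{FL}, and it is a standard route to lower bounds of Lieb--Oxford type. For next-order asymptotics of Coulomb and Riesz transport costs with a fixed density, see \cite{CP,LLS}. Randomly shifted quadtrees are familiar from \cite{Ar}, and rounding nested sums through an assignment problem is classical. The entropy bound uses Gurvits's form of the van der Waerden inequality \cite{Gu}, whose version for stable polynomials contains the case $\beta=2$ of Corollary \ref{cramer} after discretization. Convex relaxations with gap $e^{O(n)}$ are known for subdeterminants and matroids \cite{NS,AOV}. For our problem, determinantal relaxations lead to Gram determinants of polynomials, which would still have to be estimated; $W$ involves only masses of discs. Finally, the link between harmonic measure and critical values of $G$ goes back to Carleson \cite{Ca} and Jones and Wolff \cite{JW}. For continua, Lemma \ref{scale}(iii) below is an averaged form of Makarov's theorem \cite{Ma}.

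Section \ref{s2} collects preliminaries. In Section \ref{s3} we deduce Theorem \ref{main} from Proposition \ref{round}, which is proved in Section \ref{s4}. Theorems \ref{zeta} and \ref{green} are proved in Sections \ref{s5} and \ref{s6}. Constants in Sections \ref{s2}--\ref{s4} are absolute.

\section{Preliminaries and basic results}\label{s2}

\subsection{Energy as an integral over discs}
Give the set of discs $B=B(y,s)$ the measure
\[
d\Lambda=\frac{dm_2(y)\,ds}{\pi s^3},
\]
and let $\mathcal B$ be the set of discs with $s\le\sqrt e$. The discs that contain a given point and have radius in $ds$ have measure $ds/s$. With $a=\lfloor q\rfloor$ we have $\phi(q)=2aq-a(a+1)$, and
\begin{equation}\label{phi}
q^2-q\le\phi(q)\le\min(q^2,\,q^2-q+\tfrac14).
\end{equation}

\begin{lemma}\label{discs}
\begin{enumerate}
\item[(i)] $W(X)=\sum_{i\ne j}\log\frac1{|z_i-z_j|}$ for every configuration of $n$ points.
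\item[(ii)] If $X$ is a random configuration of $n$ points with intensity $\rho\in M_n$, and $a_B=\lfloor\rho(B)\rfloor$, then
\[
\E W(X)=W(\rho)+\int\E\big[(X(B)-a_B)(X(B)-a_B-1)\big]d\Lambda\ \ge\ W(\rho).
\]
\item[(iii)] Let $\rho,\rho_0\in M_n$ be carried by a set of diameter at most $1$ on which $p_{\rho_0}$ is bounded. Put $q=\rho(B)$, $q_0=\rho_0(B)$ and $R(\rho)=W(\rho)-2\En(\rho,\rho_0)+\En(\rho_0)$. Then
\begin{align}
R(\rho)&\ge\int_{\mathcal B}\big(\phi(q)-2qq_0+q_0^2\big)\,d\Lambda,\label{Rlow}\\
R(\rho)&\le\En(\rho-\rho_0)-\int_{\mathcal B}\big(q^2-\phi(q)\big)\,d\Lambda+C\quad\text{if }\En(\rho)<\infty.\label{Rup}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ have the semicircle law on $[-2,2]$, so that $\E\log|\xi|=-1/2$. Two discs of radius $s$ with centres $z,z'$ overlap in area $\pi s^2\,\P(s|\xi|>|z-z'|)$. Therefore
\[
\int_0^\infty\Big[\frac{m_2(B(z,s)\cap B(z',s))}{\pi s^2}-\one_{\{s>\sqrt e\}}\Big]\frac{ds}s=\E\log\frac{\sqrt e\,|\xi|}{|z-z'|}=\log\frac1{|z-z'|}.
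\]
Summing over pairs gives (i). For an integer $N$ we have $\phi(N)=2aN-a(a+1)+(N-a)(N-a-1)$, and the last product is nonnegative. Taking expectations gives (ii).

The displayed identity also shows that $\En(\rho,\rho_0)$ is given by \eqref{W} with $qq_0$ and $n^2$ in place of $\phi(q)$ and $n(n-1)$. Since $\int q\,dm_2=\pi s^2n$,
\[
R(\rho)=\int_{\mathcal B}\big(\phi(q)-2qq_0+q_0^2\big)d\Lambda+\int_{\mathcal B^c}\big((q-q_0)^2+[\phi(q)-q^2+q]\big)d\Lambda .
\]
The square bracket lies in $[0,1/4]$ and vanishes unless $0<q<n$. Such discs in $\mathcal B^c$ have bounded measure. As $\En(\rho-\rho_0)=\int(q-q_0)^2d\Lambda$, part (iii) follows.
\end{proof}

\subsection{Entropy and permanents}
\begin{result}[\cite{Gu}]\label{gurvits}
For every nonnegative $M\times M$ matrix $b$,
\[
\per b\ge\frac{M!}{M^M}\inf_{y_1,\dots,y_M>0}\frac{\prod_i\sum_jb_{ij}y_j}{\prod_jy_j}.
\]
\end{result}

\begin{corollary}\label{assign}
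Let $(a_{ic})$ be a nonnegative matrix with $M$ rows, row sums $1$, and integer column sums $\kappa_c$. There is a random map $\xi$ from rows to columns that takes each value $c$ exactly $\kappa_c$ times, satisfies $\P(\xi_i=c)=a_{ic}$, and has a law $\pi$ with
\[
\E\log\frac{\pi(\xi)}{\prod_ia_{i\xi_i}}\le M.
\]
\end{corollary}

\begin{proof}
Split column $c$ into $\kappa_c$ equal columns. Merging them again does not increase relative entropy, so we may assume that $a$ is doubly stochastic. By the minimax theorem, the largest Shannon entropy of a law on permutations with marginals $a$ is
\[
\inf_{(v_{ij})}\Big[\log\per(e^{v_{ij}})-\sum a_{ij}v_{ij}\Big].
\]
The weighted arithmetic--geometric mean inequality gives $\sum_je^{v_{ij}}y_j\ge\prod_j(e^{v_{ij}}y_j/a_{ij})^{a_{ij}}$. By Result \ref{gurvits}, the infimum is then at least $-M-\sum a_{ij}\log a_{ij}$. This is the assertion.
\end{proof}

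\subsection{Weighted equilibrium measures}
\begin{result}[\cite{ST}]\label{eq}
Let $E$ be compact and nonpolar, and let $Q$ be continuous. The functional $\En(\mu)+2\int Qd\mu$ has a unique minimizer $\omega_E$ among probability measures on $E$. Put $c=\En(\omega_E)+\int Qd\omega_E$ and $u_E=p_{\omega_E}+Q-c$. Then $u_E\ge0$ quasi-everywhere on $E$, and $u_E\le0$ on the support of $\omega_E$. If $K\subset E$ is compact and nonpolar, then $\omega_E|_K\le\omega_K$.
\end{result}

The first assertions are Theorem I.1.3 of \cite{ST}. For the last, the principle of domination (Theorem II.3.2) gives $u_K\le u_E$, with equality $\omega_E$-almost everywhere on $K$. De la Vall\'ee Poussin's theorem (Theorem IV.4.5) then applies. We also use the maximum principle: a potential of a compactly supported positive measure is bounded above by its supremum on the support.

\section{Proof of Theorem \ref{main}}\label{s3}
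In this section Proposition \ref{round} is assumed.

\begin{proof}[Proof of Theorem \ref{main}]
Let $Z(k)$ be the integral of $e^{-\beta W(X)/2}$ against $\tau^{\otimes n}$ over the event in question. By Lemma \ref{discs}(i), this is the quantity to be estimated.

\emph{Upper bound.} By monotone convergence, it is enough to bound the part $Z'$ of $Z(k)$ in which all points lie in a fixed disc. Suppose $Z'>0$. Let $\Pi$ be the corresponding normalized measure and $\rho$ its intensity. Then $\rho\in M_n$, $\rho(U_j)=k_j$, and
\[
-\log Z'=\tfrac\beta2\E_\Pi W(X)+\Ent(\Pi|\tau^{\otimes n}).
\]
Both terms are finite, because the density of $\Pi$ is bounded. All marginals of $\Pi$ equal $\rho/n$, so
\begin{equation}\label{chain}
\Ent(\Pi|\tau^{\otimes n})=\Ent(\Pi|(\rho/n)^{\otimes n})+n\Ent(\rho/n|\tau).
\end{equation}
The first term on the right is nonnegative. Lemma \ref{discs}(ii) now gives $-\log Z'\ge F(\rho)\ge\Phi(k)$.

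\emph{Lower bound.} Let $\rho(U_j)=k_j$ and $F(\rho)<\infty$. Then $\rho\ll\tau$ has no atoms. Take $\Pi$ from Proposition \ref{round}. It is carried by the event, so Jensen's inequality and \eqref{chain} give
\[
\log Z(k)\ge-\tfrac\beta2\E_\Pi W(X)-\Ent(\Pi|\tau^{\otimes n})\ge-F(\rho)-C(1+\beta)n.
\]
Optimize over $\rho$. The last assertion follows by applying the same bounds to the trivial partition.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cramer}]
Letting $t_j\to-\infty$ whenever $k_j=0$ amounts to restricting $\tau$ to the other cells. If $\tau(U_j)=0$ for some $j$ with $k_j>0$, both sides vanish. So we may assume that all $k_j$ and all $\tau(U_j)$ are positive.

By Theorem \ref{main}, the convex function $\Phi$ is bounded below and is finite at the vertices of the simplex $\{x\ge0,\ \sum x_j=n\}$. It therefore has a subgradient $t$ at the relative interior point $k$. Apply the upper bound to the trivial partition and the measure $e^{\sum t_j\one_{U_j}}\tau$. We get
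\[
Z_{n,\beta}(\tau)\,\E\, e^{\sum t_j(X(U_j)-k_j)}\le\sup_xe^{t\cdot(x-k)-\Phi(x)}=e^{-\Phi(k)}.
\]
Now use the lower bound.
\end{proof}

\section{Proof of Proposition \ref{round}}\label{s4}
A \emph{grid} is a nested family of lattice partitions of the plane into half-open squares of side $2^j$, $j\in\mathbb Z$, such that every bounded set lies in some square. The \emph{random grid} shifts the standard partition of side $2^j$ by $\sum_{i<j}2^i\epsilon_i$, where the $\epsilon_i$ are independent and uniform on $\{0,1\}^2$. A set of diameter $d$ then fails to lie in one square of side $2^j$ with probability at most $2d/2^j$.

Fix $\rho$ and the partition. A random configuration of $n$ points with intensity $\rho$ is \emph{balanced} on a grid if, for every square $Q$ of the grid, $X(Q)$ almost surely lies in a fixed pair of consecutive integers. Write $D=X-\rho$, and say that a disc $B$ \emph{fails} if $X(B)\notin\{a_B,a_B+1\}$, where $a_B=\lfloor\rho(B)\rfloor$.

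\begin{lemma}\label{exist}
For every grid there is a symmetric balanced law satisfying (a) and (b).
\end{lemma}

\begin{lemma}\label{large}
For every grid and every balanced $X$, almost surely
\[
\int(|D(B)|-50)_+^2\,d\Lambda\le Cn.
\]
\end{lemma}

\begin{lemma}\label{fail}
There is a grid such that $\int\P(B\text{ fails})\,d\Lambda\le Cn$ for every $X$ balanced on it.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{round}]
Take the grid of Lemma \ref{fail} and the law of Lemma \ref{exist}. If $B$ fails, then $|D(B)|\ge1$. Hence
\begin{align*}
(X(B)-a_B)(X(B)-a_B-1)&\le2D(B)^2\one_{\{B\text{ fails}\}}\\
&\le4(|D(B)|-50)_+^2+10^4\,\one_{\{B\text{ fails}\}}.
\end{align*}
Property (c) follows from Lemmas \ref{discs}, \ref{large} and \ref{fail}.
\end{proof}

\subsection{Proof of Lemma \ref{exist}}
\emph{A tree with $O(n)$ nodes.} Fix a square $Q_*$ of the grid that contains the support of $\rho$. For squares $Q\subset Q_*$ put $h(Q)=(\lceil\rho(Q)\rceil-1)_+$. Then $h(Q)$ is at least the sum of $h$ over the four quarters of $Q$. Since $\rho$ has no atoms, only finitely many squares have $h>0$.

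Call $Q$ \emph{special} if $h(Q)>h(Q')$ for each quarter $Q'$. A square with $h(Q)>0$ contains at most $2h(Q)-1$ special squares. This follows by induction, on separating the cases where none, one, or several quarters have $h>0$. So there are at most $2n$ special squares.

If $h(Q)>0$ and $Q$ is not special, exactly one quarter has the same value of $h$. Descending through such quarters, we reach a special square $Q^\circ$ with $h(Q^\circ)=h(Q)$. The \emph{ring} $Q\setminus Q^\circ$ has mass less than $1$.

Build a tree of sets with root $Q_*$ as follows. The children of a special square are its quarters. The children of any other square with $h>0$ are $Q^\circ$ and $Q\setminus Q^\circ$. Rings and squares with $h=0$ are leaves. The tree has at most $13n$ nodes. Its leaves partition $Q_*$ and have mass at most $1$.

\emph{An assignment problem.} Put $f(A)=\lfloor\rho(A)\rfloor$ for inner nodes and $f(A)=0$ for leaves. Let $y_A=\rho(A)-f(A)\in[0,1]$, so that $y_{Q_*}=0$. Form a matrix $a$ whose rows are the nodes other than the root. Its columns are the inner nodes and the indices $1,\dots,l$. The nonzero entries are these:
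\begin{itemize}
\item each row $A$ has $1-y_A$ in the column of its parent;
\item an inner row $A$ has $y_A$ in column $A$;
\item a leaf row $A$ has $\rho(A\cap U_j)$ in column $j$.
\end{itemize}
Rows sum to $1$, and column $j$ sums to $k_j$. If $A'$ runs over the children of $A$, column $A$ sums to the integer
\begin{equation}\label{col}
y_A+\sum_{A'}(1-y_{A'})=\sum_{A'}(1+f(A'))-f(A).
\end{equation}

Take $\xi$ from Corollary \ref{assign}. For each leaf $A$ with $\xi_A=j\in\{1,\dots,l\}$, independently place one point according to the normalized restriction of $\rho$ to $A\cap U_j$. Label the resulting $n$ points uniformly at random. This defines a symmetric law $\Pi$ with intensity $\rho$, and (a) holds.

\emph{Balance.} Let $Y_A$ be the indicator that $\xi_A$ is not the parent of $A$, with $Y_{Q_*}=0$. Since $\xi$ respects the column sums, \eqref{col} holds with $Y$ in place of $y$. Thus $f(A)+Y_A=\sum_{A'}(f(A')+Y_{A'})$. Induction from the leaves gives
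\begin{equation}\label{count}
X(A)=f(A)+Y_A\quad\text{for every node }A.
\end{equation}
A square $Q\subset Q_*$ that is not a node either lies in a leaf, or satisfies $A^\circ\subset Q\subset A$ for a node $A$. In the first case $X(Q)\le1$. In the second, \eqref{count} and $h(A)<\rho(A^\circ)\le\rho(A)\le h(A)+1$ give, almost surely,
\[
h(A)\le X(A^\circ)\le X(Q)\le X(A)\le h(A)+1.
\]
All other squares contain $0$ or $n$ points. Hence $X$ is balanced.

\emph{Entropy.} By \eqref{count}, the configuration determines $\xi$. The density of $\Pi$ with respect to $(\rho/n)^{\otimes n}$ is therefore
\[
\frac{\pi(\xi)}{n!}\prod_{A\text{ occupied leaf}}\frac n{\rho(A\cap U_{\xi_A})}\le e^n\frac{\pi(\xi)}{\prod_Aa_{A\xi_A}}.
\]
Corollary \ref{assign} gives (b), with $C=14$. \qed

\subsection{Proof of Lemma \ref{large}}
\emph{Step 1: reduction to measures of total mass zero.} We use the same tree. Balance implies $|D(A)|\le1$ for every node, and $X(A)\le1$ for every leaf. For rings this holds because $X(Q)$ and $X(Q^\circ)$ both lie in $\{h(Q),h(Q)+1\}$. Choose a point $c_A$ in each node and put
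\[
\theta_A=\begin{cases}D|_A-D(A)\delta_{c_A}&\text{if $A$ is a leaf},\\ \sum_{A'}D(A')\delta_{c_{A'}}-D(A)\delta_{c_A}&\text{otherwise}.\end{cases}
\]
Let $Q_A=A$ for a square, and let $Q_A$ be the outer square for a ring. Let $\ell_A$ be the side of $Q_A$. Then $\theta_A$ is carried by $Q_A$, has mass zero, and has total variation at most $5$. Each square occurs as $Q_A$ at most twice.

Fix $s$. Call $A$ small if $\ell_A\le s$, and large otherwise. Telescoping gives
\[
D=\sum_{A\text{ small}}\theta_A+\sum_{A\text{ maximal small}}D(A)\delta_{c_A}+\sum_{A\text{ large leaf}}D|_A .
\]
Let $S$ be a grid square with side in $(s/2,s]$. It meets at most one maximal small node. Indeed, two such nodes would both lie in $S$, and their last common ancestor would be large. They cannot lie in different quarters of that ancestor, and neither can be its ring, which is large.

Also, $S$ meets at most one large leaf. For two such leaves we would have $S\subset Q_{A_1}\subsetneq Q_{A_2}$, after relabelling. Then $Q_{A_1}\subset Q_{A_2}^\circ$, and $S$ misses $A_2$.

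A disc of radius $s$ meets at most $25$ squares $S$. Thus $|D(B)-\sum_{\ell_A\le s}\theta_A(B)|\le50$, and it suffices to prove
\begin{equation}\label{dip}
\int\Big|\sum_{\ell_A\le s}\theta_A(B(y,s))\Big|^2d\Lambda\le Cn.
\end{equation}
Let $\eta$ be a smooth radial probability density supported in the unit disc, let $\eta_t=t^{-2}\eta(\cdot/t)$, and put $\tilde\theta_A=\theta_A*\eta_{\ell_A}$. We prove \eqref{dip} separately for $\tilde\theta_A$ and for $\theta_A-\tilde\theta_A$. We use the standard Bessel function bound
\begin{equation}\label{bessel}
|\widehat{\one_{B(0,s)}}(\xi)|^2\le C\min(s^4,\,s|\xi|^{-3}).
\end{equation}

\emph{Step 2: the smooth parts.} We have $\tilde\theta_A=\operatorname{div}J_A$, where
\[
J_A(x)=-\int(z-c_A)\int_0^1\eta_{\ell_A}\big(x-c_A-t(z-c_A)\big)\,dt\,d\theta_A(z).
\]
Here $|J_A|\le C\ell_A^{-1}\one_{3Q_A}$, with $3Q$ the concentric triple of $Q$. For each side length these triples have bounded overlap. A geometric sum is comparable to its largest term, so
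\[
\Big|\sum_AJ_A\Big|^2\le C\sum_A\ell_A^{-2}\one_{3Q_A},\qquad\Big\|\sum_AJ_A\Big\|_2^2\le Cn.
\]
The integral of \eqref{bessel} against $s^{-3}ds$ is at most $C|\xi|^{-2}$. By Plancherel's theorem, $\int|\sum_A\tilde\theta_A(B)|^2d\Lambda\le Cn$, where the sum is over all nodes.

It remains to remove the large nodes. For them $|\tilde\theta_A(B(y,s))|\le C(s/\ell_A)^2\one_{5Q_A}(y)$. As before,
\[
\Big|\sum_{\ell_A>s}\tilde\theta_A(B)\Big|^2\le C\sum_{\ell_A>s}(s/\ell_A)^4\one_{5Q_A}(y),
\]
and each term on the right has bounded $\Lambda$-integral.

\emph{Step 3: the remainders.} Let $\Theta_\ell$ be the sum of the $\theta_A$ with $\ell_A=\ell$, and let $N_\ell$ be their number. For $t\le\ell$, bounded overlap gives $\|\Theta_\ell*\eta_t\|_2^2\le CN_\ell t^{-2}$. Since $|\hat\eta|\ge1/2$ on the unit disc,
\[
\int_{|\xi|\le1/t}|\hat\Theta_\ell|^2\,dm_2\le CN_\ell t^{-2}.
\]
As $\eta$ is radial, $|1-\hat\eta(\ell\xi)|^2|\xi|^{-3}\le C\min(\ell^3,|\xi|^{-3})$. Using \eqref{bessel} and summing over dyadic annuli in $\xi$, we obtain
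\[
\int\big|(\Theta_\ell-\Theta_\ell*\eta_\ell)(B(y,s))\big|^2dm_2(y)\le Cs\ell N_\ell .
\]
By the triangle and Cauchy--Schwarz inequalities, the corresponding integral for the sum over dyadic $\ell\le s$ is at most $Cs^{3/2}\sum_{\ell\le s}\ell^{1/2}N_\ell$. Integration against $s^{-3}ds$ gives $C\sum_\ell N_\ell\le Cn$. This proves \eqref{dip}. \qed

\subsection{Proof of Lemma \ref{fail}}
\emph{Step 1: comparison with a Poisson sample.} Fix a grid and a disc $B$. Let $Q^+$ be the smallest square containing $B$. The maximal squares contained in $B$ partition it; call them its \emph{tiles}. Say that $B$ is \emph{bad} for a finite set $Y$ if
\begin{enumerate}
\item[(I)] $Y$ meets both $B$ and $Q^+\setminus B$, or
\item[(II)] $Y$ meets two different tiles of $B$.
\end{enumerate}
Let $Y$ be a Poisson process of intensity $\rho$. We claim that every balanced $X$ satisfies
\begin{equation}\label{poisson}
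\P(B\text{ fails})\le C\,\P(B\text{ is bad for }Y).
\end{equation}
We use two facts. First, if disjoint sets have masses $x,x'$ with $x+x'\ge1$, then $Y$ meets both with probability at least $c\min(1,x,x')$. Second, balance gives $\E(X(Q)-i)_\pm=(\rho(Q)-i)_\pm$ for every square $Q$ and integer $i$.

Put $q=\rho(B)$, $a=a_B$ and $q'=\rho(Q^+\setminus B)$. Then
\[
\P(X(B)\ge a+2)\le\E(X(Q^+)-a-1)_+=(q+q'-a-1)_+.
\]
This vanishes unless $q+q'>1$. Together with Markov's inequality, it bounds the probability by $\min(1,q,q')$, hence by $C\,\P(\mathrm I)$.

The event $X(B)\le a-1$ requires $q\ge1$. For every tile $Q$, its probability is at most $(a-\rho(Q))_+\le\rho(B\setminus Q)$. If some tile has mass at least $q/3$, apply the first fact to that tile and the rest of $B$. Otherwise some union of tiles has mass in $[q/3,2q/3]$, and $\P(\mathrm{II})\ge c$. In both cases $\P(X(B)\le a-1)\le C\,\P(\mathrm{II})$. This proves \eqref{poisson}.

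\emph{Step 2: a spanning tree.} Now fix a finite set $Y$ and let the grid be random. We show that
\begin{equation}\label{mst}
\E\,\Lambda\{B:B\text{ is bad for }Y\}\le C|Y|.
\end{equation}
Take a Euclidean minimal spanning tree of $Y$. Any two points of $Y$ at distance $d$ are joined in it by edges of length at most $d$.

In case (I), there is therefore an edge $uv$ with $u\in B$, $v\notin B$ and $\ell:=|u-v|\le\diam Q^+$. Fix the edge and the radius $s$. The admissible centres have area at most $Cs\min(s,\ell)$, and $\P(\diam Q^+\ge\ell)\le\min(1,Cs/\ell)$. The edge thus contributes at most
\[
C\int_0^\infty\min(s/\ell,\ell/s)\,\frac{ds}s\le C.
\]

In case (II), there is an edge $uv$ with $\ell\le2s$, $u\in B$, and $v$ outside the tile of $u$. Let $\delta=\dist(u,\partial B)$. The grid square containing $u$ with side in $(\delta/4,\delta/2]$ lies in $B$. It misses $v$ with probability at most $\min(1,8\ell/\delta)\le\sqrt{8\ell/\delta}$. The average of this bound over centres in $B(u,s)$ is at most $C\sqrt{\ell/s}$. Its integral against $ds/s$ over $s\ge\ell/2$ is bounded.

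There are fewer than $|Y|$ edges when $Y$ is nonempty, so \eqref{mst} holds. Since $\E|Y|=n$, Fubini's theorem provides a grid with $\int\P(B\text{ is bad for }Y)\,d\Lambda\le Cn$. Now apply \eqref{poisson}. \qed

\section{Proof of Theorem \ref{zeta}}\label{s5}
Constants in this section may depend on $\alpha,\beta,j_0$. Let $E=\overline U=U\cup\{0\}\subset[0,1]$, and note that
\begin{equation}\label{sep}
\dist(J_j,E\setminus J_j)\ge1/(8j^2).
\end{equation}
The measure $\omega$ is that of Result \ref{eq} with $Q=x^2/4$. With $u=u_E$ and $c$ as there, $w=-u(0)$. Put $\omega_j=\omega(J_j)$. Let $P_j$ be the potential of $\omega|_{J_j}$, and let $\hat\omega_j=\omega|_{J_j}/\omega_j$ when $\omega_j>0$.

\begin{lemma}\label{islands}
We have $w>0$. As $j\to\infty$,
\[
\omega_j\sim w/a_j,\qquad \sup P_j\le w+o(1),\qquad\En(\hat\omega_j)\sim a_j.
\]
Moreover $0\le P_j\le Ca_j^{-1}\log j$ on $E\setminus J_j$, and $\omega|_{J_j}$ is at most twice the arcsine law $\sigma_j$ of $J_j$.
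\end{lemma}

\begin{proof}[Proof of Theorem \ref{zeta}]
Selberg's integral gives $\log Z_{n,\beta}=-n^2c_\beta+O(n\log n)$; see \cite[Sections 2.5--2.6]{AGZ}. By Theorem \ref{main}, we must minimize
\[
F^*(\rho):=F(\rho)-n^2(I_\beta(\omega)+c_\beta)=\tfrac\beta2R(\rho)+\beta n\int u\,d\rho+n\Ent(\rho/n|m)
\]
over $\rho\ll m|_U$ of mass $n$, where $R$ is taken with $\rho_0=n\omega$. The middle term is nonnegative, and it vanishes if $\rho\ll\omega$.

Fix $0<\epsilon<1$ and put $N=\lfloor\epsilon n^\alpha\rfloor$. Define
\[
\psi_j(q)=\big(\tfrac\beta2\phi(q)+q\big)a_j-\beta nwq+\frac{\beta n^2w^2}{2a_j}.
\]
Its slope on $[i,i+1]$ is $(\beta i+1)a_j-\beta nw$. Its minimum is thus attained at an integer $q_j^*\le Cn/a_j$, which is zero for $j>Cn^\alpha$. We show that
\begin{equation}\label{reduce}
\Big|\inf F^*-\sum_{j>N}\min\psi_j\Big|\le C\epsilon n^{1+\alpha}+o(n^{1+\alpha}),
\end{equation}
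with $C$ independent of $\epsilon$. We repeatedly use $\sum_{j>N}n^2/a_j=O_\epsilon(n^{1+\alpha})$.

\emph{Lower bound.} Write $q_j=\rho(J_j)$. By Jensen's inequality and $q\log q\ge-2q\log j-j^{-2}$,
\begin{equation}\label{entlow}
n\Ent(\rho/n|m)\ge\sum_jq_j(a_j-2\log j)-Cn\log n.
\end{equation}
All terms of this sum are nonnegative. By \eqref{phi}, the integrand in \eqref{Rlow} is at least each of $-q$, $-q_0-\frac14$ and $-2qq_0$. The first bound shows that discs with $s\ge n^{-3}$ contribute at least $-Cn\log n$. By \eqref{sep}, for large $n$ a smaller disc that meets some $J_j$ with $j\le n$ meets no other interval.

Consider the smaller discs that meet $J_j$, where $j\le N$. Those with $s>|J_j|$ have measure at most $Ca_j$, and contribute at least $-Ca_j(n\omega_j+1)\ge-Cn$. Those with $n^{-4}|J_j|\le s\le|J_j|$ contribute at least $-4q_j\log n$. For the rest, $q_0\le Cn\sqrt{s/|J_j|}$ by the arcsine bound, so they contribute at least $-Cq_j$. The total over $j\le N$ is at least $-CnN-Cn\log n$.

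The remaining discs meet only intervals with $j>N$. The discs of radius less than $n^{-3}$ that contain two given points of $E$ have measure at most the logarithmic kernel of those points. So Lemma \ref{islands} gives, for the remaining discs,
\[
\int qq_0\,d\Lambda\le n\sum_{j>N}\int_{J_j}\sum_{i>N}P_i\,d\rho\le n(w+o(1))\sum_{j>N}q_j.
\]
For $N<j\le n$, those containing $J_j$ have measure at least $a_j-C\log n=(1-o(1))a_j$. On them $\phi(q)+q_0^2=\phi(q_j)+n^2\omega_j^2$, and elsewhere this expression is nonnegative. For $j>n$, the term in \eqref{entlow} is at least $\beta n(w+1)q_j$. Altogether
\begin{multline*}
F^*(\rho)\ge\sum_{N<j\le n}\Big[(1-o(1))\Big(\big(\tfrac\beta2\phi(q_j)+q_j\big)a_j+\frac{\beta n^2w^2}{2a_j}\Big)-\beta n(w+o(1))q_j\Big]\\-CnN-Cn\log n,
\end{multline*}
uniformly in $\rho$. Each summand is minimized at an integer at most $Cn/a_j$. Hence its minimum is $\min\psi_j+o(n^2/a_j)$. Since $\sum_{j>n}n^2/a_j=o(n^{1+\alpha})$, one half of \eqref{reduce} follows.

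\emph{Upper bound.} Take
\[
\rho=t\sum_{j\le N}n\omega|_{J_j}+\sum_{j>N}q_j^*\hat\omega_j,
\]
where $t=1+O_\epsilon(n^{\alpha-1})$ makes the mass equal to $n$. On every charged interval, $\hat\omega_j\le Cn\sigma_j$. The arcsine density on $[0,1]$ lies in $L^{3/2}$, so Jensen's inequality gives $\Ent(\hat\omega_j|m)\le a_j+C\log n$. Thus
\[
n\Ent(\rho/n|m)\le\sum_{j>N}q_j^*a_j+CnN+Cn\log n.
\]
Write $\rho-n\omega=\sum b_j\hat\omega_j$. Then $|b_j|\le C_\epsilon n^\alpha/a_j$ for $j\le N$, and $|b_j|\le Cn/a_j$ for $j>N$. By \eqref{sep}, $0\le\En(\hat\omega_i,\hat\omega_j)\le C\log j$ for $i\ne j$. So the off-diagonal terms of the energy, and the diagonal terms with $j\le N$, sum to $O_\epsilon(n^{2\alpha}\log n)$. Therefore
\[
\En(\rho-n\omega)=\sum_{j>N}(q_j^*-nw/a_j)^2a_j+o(n^{1+\alpha}).
\]
The discs of radius less than $n^{-3}$ containing the charged intervals show that
\[
\int_{\mathcal B}(q^2-\phi(q))\,d\Lambda\ge\sum_{j>N}q_j^*(a_j-C\log n).
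\]
These three estimates and \eqref{Rup} give the other half of \eqref{reduce}.

\emph{The constant.} From the slopes of $\psi_j$, we get $\min\psi_j=-\beta nw\,\Psi(j/(nw)^\alpha)$, where
\[
\Psi(t)=\sum_{i\ge0}\big(1-(i+1/\beta)t^{1/\alpha}\big)_+-\int_0^\infty(1-xt^{1/\alpha})_+\,dx .
\]
Restrict the sum to $i<K$ and the integral to $x<K$. The resulting difference is bounded by $C\min(1,t^{-1/\alpha})$, uniformly in the integer $K$. Also $\int_0^\infty(1-xt^{1/\alpha})_+dt=x^{-\alpha}/(1+\alpha)$. By dominated convergence,
\[
\int_0^\infty\Psi(t)\,dt=\frac1{1+\alpha}\lim_{K\to\infty}\Big[\sum_{i<K}(i+1/\beta)^{-\alpha}-\frac{K^{1-\alpha}}{1-\alpha}\Big]=\frac{\zeta(\alpha,1/\beta)}{1+\alpha}.
\]
The sum in \eqref{reduce} is a Riemann sum for $\Psi$. Let $n\to\infty$, and then $\epsilon\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{islands}}
The maximum principle gives $p_\omega\le c$ on $\C$. So $c-p_\omega$ is nonnegative, harmonic off $E$, and equal to $\log|z|+O(1)$ at infinity. It therefore dominates the Green function $G$ of $\C\setminus E$.

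The measure $\sum_j(\log j)a_j^{-1}\sigma_j$ has finite potential at $0$, and potential at least $\log j$ on $J_j$. Hence $E$ is thin at $0$. So $0$ is an irregular boundary point and $\limsup_{z\to0}G(z)>0$; see \cite[Theorems 4.2.4 and 4.4.9]{Ra}. Since $c-p_\omega$ is upper semicontinuous, $w>0$.

On $J_j$ we have $\omega_ja_j\le P_j\le c$. With \eqref{sep}, this gives the bound for $P_j$ on $E\setminus J_j$. That bound is summable in $j$. By dominated convergence, $\sum_{i\ne j}P_i=p_\omega(0)+o(1)$ uniformly on $J_j$, and so $P_j=w+u+o(1)$ there.

Result \ref{eq} and the maximum principle now give $P_j\ge w-o(1)$ quasi-everywhere on $J_j$, and $P_j\le w+o(1)$ everywhere. Integrating against $\sigma_j$ yields $\omega_j(a_j+\log4)\to w$. Also $a_j\le\En(\hat\omega_j)\le\sup P_j/\omega_j$.

Finally, parametrize $J_j$ by $x_0+h\cos\vartheta$, $0\le\vartheta\le\pi$. Its equilibrium measure in the field $x^2/4$ is $(1-\frac{x_0h}2\cos\vartheta-\frac{h^2}4\cos2\vartheta)\,d\vartheta/\pi\le2\sigma_j$. The last assertion follows from Result \ref{eq}. \qed

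\section{Proof of Theorem \ref{green}}\label{s6}
A continuum is uniformly perfect with $\kappa=1/8$, because a continuum of diameter $d$ has capacity at least $d/4$. Its Green function has no critical points. The support of an Ahlfors regular measure is also uniformly perfect, since the normalized restriction of $\tau$ to $B(z,s)$, $z\in E$, has energy at most $\log(1/s)+C$.

By scaling, assume $\diam E=1$. Let $\omega$ be the equilibrium measure of $E$ without field, and put $\nu_E=-\log\capa E\in[0,\log(1/\kappa)]$. By Wiener's criterion, $G=\nu_E-p_\omega$ is continuous on $\C$ and vanishes on $E$. Define
\[
r(z)=\sup\{s:\omega(B(z,s))\le1/n\},\qquad\Omega=\{z:\dist(z,E)<10\}.
\]
The function $r$ is positive and $1$-Lipschitz, with $r\le1$ on $E$ and $r\le11$ on $\Omega$. Also $\omega(B(z,r(z)))\le1/n\le\omega(\overline B(z,r(z)))$.

\begin{lemma}\label{scale}
With constants depending only on $\kappa$:
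\begin{enumerate}
\item[(i)] $\int_0^t\omega(B(z,s))\frac{ds}s\le C\omega(B(z,t))$ for all $z$ and $0<t\le100$;
\item[(ii)] $\int_\Omega r^{-2}dm_2\le Cn$;
\item[(iii)] $\int\log(1/r)\,d\omega=\log n+\PW(1/n)+O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{green}]
For $\rho\in M_n$ carried by $E$, write $L(\rho)=\int\log(1/r)\,d\rho$, and let $L_0=L(n\omega)$. We apply Lemma \ref{discs}(iii) with $\rho_0=n\omega$, so that $R(\rho)=W(\rho)-n^2\nu_E$.

Let $\mathcal H$ be the set of discs in $\mathcal B$ with $q_0>1$, that is, with $s>r(y)$. By Lemma \ref{scale}(ii), $\Lambda(\mathcal H)\le Cn$. Fix $z\in E$. No disc containing $z$ with $s\le r(z)/2$ lies in $\mathcal H$. Among the discs containing $z$ with a given radius $s\in[r(z),\sqrt e]$, all but a fraction $2r(z)/s$ lie in $\mathcal H$. Together with Lemma \ref{scale}(i), this gives
\[
\int_{\mathcal H}q\,d\Lambda=L(\rho)+O(n),\qquad\int_{\mathcal B\setminus\mathcal H}qq_0\,d\Lambda=O(n).
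\]
For $b\ge0$, \eqref{phi} gives
\[
\phi(q)-2qq_0+q_0^2+bq\ge(b-1)q_0-(b-1)^2/4.
\]
Use this on $\mathcal H$ in \eqref{Rlow}. In \eqref{Rup}, use $q^2-\phi(q)\ge(q-\frac14)\one_{\mathcal H}$. We obtain
\begin{align}
W(\rho)+bL(\rho)&\ge n^2\nu_E+(b-1)L_0-C_bn,\label{gl}\\
W(\rho)&\le n^2\nu_E+\En(\rho-n\omega)-L(\rho)+Cn,\label{gu}
\end{align}
the second for $\rho$ of finite energy.

\emph{Proof of (i).} Apply \eqref{gl} with $b=0$ to an extremal configuration. Apply \eqref{gu} and Proposition \ref{round} to $\rho=n\omega$. The result is $\log\Delta_n=-n^2\nu_E+L_0+O(n)$. Lemma \ref{scale}(iii) completes the proof.

\emph{Proof of (ii).} By Theorem \ref{main} and Lemma \ref{scale}(iii), it suffices to show that
\begin{equation}\label{infF}
\inf F=\tfrac\beta2n^2\nu_E+(d-\tfrac\beta2)L_0-n\log n+O(n).
\end{equation}
Averaging over $B(z,r(z)/2)$ and using Fubini's theorem,
\[
\int r^{-d}d\tau\le C\int_\Omega r(y)^{-d-2}\tau(B(y,r(y)))\,dm_2(y)\le Cn.
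\]
Jensen's inequality then gives $n\Ent(\rho/n|\tau)\ge dL(\rho)-n\log n-Cn$. The lower bound in \eqref{infF} follows from \eqref{gl} with $b=2d/\beta$.

For the upper bound, put $B_x=B(x,r(x)/20)$ and
\[
\mu=\int\frac{\tau|_{B_x}}{\tau(B_x)}\,d\omega(x).
\]
Since $r$ is Lipschitz, $d\mu/d\tau\le C/(nr^d)$ and $L(n\mu)=L_0+O(n)$. Thus $n\Ent(\mu|\tau)\le dL_0-n\log n+Cn$. By \eqref{gu}, it remains to show that $\En(\mu-\omega)\le C/n$.

For smooth $f$ and $z\in B_x$, the difference between $f(z)$ and the area average of $f$ over $B_x$ is at most $C\int_{B_x}|\nabla f(y)|\,|y-z|^{-1}dm_2(y)$. Apply this at $z$ and at $x$, and put $\sigma=\mu+\omega$. We get
\[
\Big|\int f\,d(\mu-\omega)\Big|\le C\int|\nabla f|\,g\,dm_2,\qquad g(y)=\int\frac{\one_{\{|y-z|<r(z)/4\}}}{|y-z|}\,d\sigma(z).
\]
The energy of a measure of mass zero is $2\pi$ times the square of its dual Dirichlet norm. Therefore
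\[
\En(\mu-\omega)\le C\|g\|_2^2\le C\iint_{|z-z'|<2r(z)/3}\log\frac{e\,r(z)}{|z-z'|}\,d\sigma(z')\,d\sigma(z).
\]
The inner integral is at most $C/n$. For $\omega$ this is Lemma \ref{scale}(i). For $\mu$ it follows from the density bound and the regularity of $\tau$, because $r(z')\ge r(z)/3$. This proves \eqref{infF}.
\end{proof}

\subsection{Proof of Lemma \ref{scale}}
\emph{Proof of (i).} If $B(z,t/4)$ misses $E$, the bound holds with $C=\log4$. Otherwise let $B=B(z,t)$, and write $G=h-g_\omega$ on $B$. Here $h\ge0$ is harmonic, and $g_\omega$ is the Green potential of $\omega|_B$ in $B$. The integral in (i) is $g_\omega(z)$.

The set $E\cap\overline B(z,t/2)$ has capacity at least $ct$. So its equilibrium measure $\lambda$ has Green potential $g_\lambda\le C$ in $B$. Since $h=g_\omega$ on $E\cap B$, Harnack's inequality gives
\begin{equation}\label{harnack}
G(z)+g_\omega(z)=h(z)\le3\int g_\omega\,d\lambda=3\int_Bg_\lambda\,d\omega\le C\omega(B(z,t)).
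\end{equation}
As $G\ge0$, this proves (i).

If $f(t)$ denotes the integral in (i), then $f\le Ctf'$ almost everywhere. So $t^{-a}f(t)$ is nondecreasing for some $a>0$. Since $\omega(B(z,s))\le f(es)$, we obtain
\begin{equation}\label{rd}
\omega(B(z,s))\le C(s/t)^a\,\omega(B(z,t))\qquad(s\le t\le100).
\end{equation}
The same bound holds for closed discs when $t<100$.

\emph{Proof of (ii).} Fix $z\in\Omega$, and put $\delta(x)=2r(z)-|x-z|$ on $\overline B(z,2r(z))$. Let $x_0$ maximize $\delta^2/r$, and let $\delta_0=\delta(x_0)$. Comparison with $x=z$ gives
\[
2r(x_0)/\delta_0\le\sqrt{r(x_0)/r(z)}\le1.
\]
Maximality also gives $r\ge r(x_0)/4$ on $\overline B(x_0,\delta_0/2)$. By \eqref{rd},
\[
\frac1n\le\omega(\overline B(x_0,r(x_0)))\le C\int_{\overline B(z,2r(z))}\Big(\frac{r(x)}{r(z)}\Big)^{a/2}d\omega(x).
\]
On the domain of integration, $r(z)\ge(r(x)+|x-z|)/5$. Multiply by $nr(z)^{-2}$ and integrate in $z$:
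\[
\int_\Omega r^{-2}dm_2\le Cn\iint\frac{r(x)^{a/2}}{(r(x)+|x-z|)^{2+a/2}}\,dm_2(z)\,d\omega(x)\le Cn.
\]

\emph{Proof of (iii).} Let $t$ be $1/n$ or $1/(2n)$, and let $S=\{t<G<2t\}$. Since $G\ge\log\dist(\cdot,E)$, the set $\{G\le2t\}$ lies within distance $e$ of $E$. Let $\omega^v=\frac1{2\pi}\Delta\max(G,v)$ be the equilibrium measure of $\{G\le v\}$. By the coarea formula, the average of $\omega^v$ over $t<v<2t$ is the probability measure
\[
\bar\omega=\frac{|\nabla G|^2}{2\pi t}\one_S\,m_2 .
\]

The function $\log|\nabla G|+G$ is harmonic on $\{G>0\}$ except for logarithmic poles at the critical points. Its value at infinity is $\nu_E$. The Poisson--Jensen formula on $\{G>v\}$ gives, for noncritical values $v$,
\begin{equation}\label{pj}
\int\log|\nabla G|\,d\omega^v=\nu_E-v+\PW(v).
\end{equation}

Put $T=1/(nr|\nabla G|)$. By (ii), $\int T^2d\bar\omega\le C$. We claim that $T\ge c$ on $S$. Let $z\in S$ and $\delta=\dist(z,E)$. The gradient bound for positive harmonic functions gives $|\nabla G(z)|\le4/(n\delta)$. If $5\delta<r(z)$, then \eqref{harnack} and \eqref{rd} give
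\[
\frac1{2n}\le G(z)\le C\omega(B(z,5\delta))\le\frac Cn\Big(\frac\delta{r(z)}\Big)^a.
\]
So $r(z)\le C\delta$ in all cases, which proves the claim. It follows that $\int\log T\,d\bar\omega=O(1)$.

Finally, $\bar\omega-\omega=\frac1{2\pi}\Delta\chi$, where $\chi$ is the average of $(v-G)_+$ over $t<v<2t$. This function has compact support in $\Omega$, and
\[
\|\nabla\chi\|_2^2\le\int_{\{0<G<2t\}}|\nabla G|^2dm_2=4\pi t.
\]
Since $|\nabla\log r|\le1/r$, part (ii) and the Cauchy--Schwarz inequality give $\int\log r\,d(\bar\omega-\omega)=O(1)$. Combining these estimates with \eqref{pj},
\[
\int\log\frac1{nr}\,d\omega=\frac1t\int_t^{2t}\PW(v)\,dv+O(1).
\]
The function $\PW$ is nonincreasing. So $t=1/n$ gives the upper bound in (iii), and $t=1/(2n)$ gives the lower bound. \qed

\end{document}
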